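# Optimality Gaps and Inverse Matching Problems: The Ratios 1, 5/4, and 3/2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a feasible solution $x^0$ of a 0-1 minimization problem with cost vector $c$, the inverse problem asks for the least change of $c$, in the unweighted $L_1$ norm, that makes $x^0$ optimal. Ahuja and Orlin observed that this change is at least the optimality gap of $x^0$, with equality for shortest paths and assignments. We ask by what factor it can exceed the gap, in the worst case over $c$ and $x^0$. We answer this for all 0-1 problems given by equations and parity constraints in which the coefficients of each variable are integers of absolute sum at most two. The class includes perfect matchings, $f$-factors, $T$-joins and planar cuts. The factor is always exactly 1, 5/4, or 3/2. For perfect matchings in a matching covered graph, it is 1 when all bricks are solid, 5/4 when nonsolid bricks occur and all of them are Petersen graphs, and 3/2 otherwise. Throughout the class, one forward problem and its dual solution give a 3/2-approximation for the inverse problem, and $O(\varepsilon^{-2}\log n)$ forward problems give a $(1+\varepsilon)$-approximation, where $n$ is the number of variables. If the absolute sum may be three, infinitely many factors occur.

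## 1. INTRODUCTION

Let $S\subseteq\{0,1\}^n$ be the nonempty feasible set of the *forward problem* $\min\{cx : x\in S\}$, and let $x^0\in S$. Two numbers measure how far $x^0$ is from being optimal. One is the *gap*
$$g(c,x^0)=cx^0-\min\{cx:x\in S\}.$$
The other is the *inverse optimum* $I(c,x^0)$, the least value of $|d-c|=\sum_j|d_j-c_j|$ over all real cost vectors $d$ for which $x^0$ is optimal. Such vectors $d$ are called *inverse feasible*.

Lemma 1 of Ahuja and Orlin [1998] states that $I\ge g$. They solve the inverse shortest path and assignment problems by meeting this bound. In a nonbipartite graph it cannot always be met. Join two triangles by three disjoint edges of cost 1, give the triangle edges cost 0, and let $x^0$ consist of the three joining edges. The gap is 2. But three alternating 4-cycles each save 2, and no edge lies on more than two of them, so the costs must change by at least 3.

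We define the *ratio* $\rho$ of a problem as the least number $\rho\ge1$ such that $I(c,x^0)\le\rho\, g(c,x^0)$ for all $c$ and all $x^0\in S$. We study it for the *matching-type problems* of Edmonds and Johnson [1970, 1973]:
$$S=\{x\in\{0,1\}^n : A'x=b',\ \ A''x\equiv b''\ (\mathrm{mod}\ 2)\}.\tag{1.1}$$
Here the data are integers, and the coefficients of each variable, in $A'$ and $A''$ together, have absolute sum at most 2. Unit capacity flows, perfect matchings, $f$-factors and $T$-joins have this form. So do the cuts of a planar graph, which are the even subgraphs of its dual.

Earlier work on these inverse problems gives either equality or a linear program. Bérczi, Mendoza-Cadena and Varga [2022] present the identity $I=g$ for paths and bipartite matchings as a min-max theorem, and extend it to several cost functions. Ahuja and Orlin [2001] solve inverse problems of polynomially solvable problems by the ellipsoid method. Liu and Zhang [2003] use that method for nonbipartite perfect matching, and the formulation of Ventura and Eisenbrand [2003] gives a linear program of polynomial size. We know of no earlier determination of $\rho$ for nonbipartite matching, and of no approximation scheme that needs only logarithmically many matching computations.

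We show that a matching-type problem has one of only three ratios. The upper bounds are short; the work lies in showing that they are attained. We use a theorem of Campos and Lucchesi [2000], which singles out the Petersen graph. We add a covering theorem for perfect matchings (Theorem 1), which produces a worst-case instance on any *prescribed* separating cut that is not tight. Being able to prescribe the cut is what carries the result from perfect matchings to all of (1.1). Table 1 lists the results. We do not address the complexity of deciding which ratio a given problem has.

| Problem | Result |
|---|---|
| Perfect matching, all bricks solid | $\rho=1$ |
| Perfect matching, nonsolid bricks exist and all are Petersen graphs | $\rho=5/4$ |
| Perfect matching, some other nonsolid brick | $\rho=3/2$ |
| Any matching-type problem | $\rho\in\{1,5/4,3/2\}$ |
| Inverse of any matching-type problem | 3/2-approximation from one forward problem and its dual; $(1+\varepsilon)$-approximation from $O(\varepsilon^{-2}\log n)$ of them |
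| Equations with absolute column sums at most 3 | $\rho=k/(k-1)$ occurs for every $k\ge4$ |

**Table 1.** Ratios and algorithms. The first three rows concern matching covered graphs.

## 2. PRELIMINARIES

We identify sets with their incidence vectors and write $x(C)=\sum_{e\in C}x_e$. Graphs may have parallel edges but no loops, and $\delta(X)$ is the set of edges with exactly one end in $X$. Let $P$ be the convex hull of $S$. Let $K$ be the cone generated by the vectors $x-x^0$ with $x\in S$, and put
$$Q(x^0)=(x^0+K)\cap[0,1]^n .$$
The first lemma is a form of the dual problem of Ahuja and Orlin [2001].

**Lemma 1.** $I(c,x^0)=\max\{c(x^0-y): y\in Q(x^0)\}$.

**Proof.** A vector $d$ is inverse feasible exactly when $dz\ge0$ for all $z\in K$. By linear programming duality, $I=\max\{-cz: z\in K,\ \|z\|_\infty\le1\}$. Every $z\in K$ has $z_j\ge0$ where $x^0_j=0$, and $z_j\le0$ where $x^0_j=1$. So $\|z\|_\infty\le 1$ is equivalent to $x^0+z\in[0,1]^n$. ♦

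A *literal* is one of the functions $x_j$ and $1-x_j$. A *parity description* of $P$ is a finite family $H$ of sums of literals with two properties:

- each $h\in H$ takes only odd values on $S$;
- $P$ is defined by linear equations, the bounds $0\le x\le1$, and the inequalities $h(x)\ge1$ for $h\in H$.

We call $h\in H$ *essential* if it is not constant on $S$ and some $x\in P$ with $h(x)=1$ has $0<x_j<1$ for every variable that is not constant on $S$. A facet of $P$ that is not defined by a bound is defined by an essential $h$, as one sees by taking $x$ in its relative interior.

The *characteristic* $\lambda$ of the description is the least value greater than 1 that an essential $h$ takes on $S$. If no $h$ is essential, we put $\lambda=\infty$ and read $\lambda/(\lambda-1)$ as 1.

**Lemma 2.** $\rho\le\lambda/(\lambda-1)\le 3/2$.

**Proof.** Let $y\in Q(x^0)$. It lies in the affine hull of $P$ and satisfies the bounds. If $\lambda=\infty$, then $y\in P$ and we are done by Lemma 1. Otherwise put $x=(x^0+(\lambda-1)y)/\lambda$, and consider an essential $h$.

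If $h(x^0)=1$, then $h$ does not decrease along directions in $K$, so $h(x)\ge1$. If $h(x^0)>1$, then $h(x^0)\ge\lambda$. Since $h(y)\ge0$, we again have $h(x)\ge1$. Thus $x\in P$, and
$$c(x^0-y)=\tfrac{\lambda}{\lambda-1}\,c(x^0-x)\le\tfrac{\lambda}{\lambda-1}\,g(c,x^0).$$
Finally, $\lambda\ge3$ by parity. ♦

For $k>1$, a *$k$-witness* for $h$ is a pair $x^0\in S$, $x\in P$ such that
$$h(x^0)=k,\qquad h(x)=1,\qquad y:=\frac{kx-x^0}{k-1}\in[0,1]^n.\tag{2.1}$$

**Lemma 3.** *If some $h\in H$ has a $k$-witness, then $\rho\ge k/(k-1)$.*

**Proof.** We have $y=x^0+\frac{k}{k-1}(x-x^0)\in Q(x^0)$ and $h(y)=0$. Let $c$ be the linear part of $h$. Then $g(c,x^0)=k-1$, while Lemma 1 gives $I(c,x^0)\ge h(x^0)-h(y)=k$. ♦

## 3. THE INVERSE PERFECT MATCHING PROBLEM

Here $S$ is the set of perfect matchings of a graph $G=(V,E)$, and we write $P(G)$ for $P$. We assume that $G$ is *matching covered*: it is connected, and each edge lies in a perfect matching.

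A cut $\delta(X)$ is *odd* if $|X|$ is odd, and *trivial* if one of its shores is a single node. By Edmonds [1965], the functions $x(C)$, for $C$ an odd cut, form a parity description of $P(G)$. The equations are $x(\delta(u))=1$ for $u\in V$.

An odd cut $C$ is *tight* if every perfect matching meets it once. It is *separating* if every edge lies in a perfect matching that meets $C$ once. Shrinking a shore $X$ of a separating cut to a node gives a matching covered graph $G/X$. The essential cuts are exactly the separating cuts that are not tight. We write $\lambda(G)$ for the characteristic, a notion due to Carvalho, Lucchesi and Murty [2002]. The degree equations make the upper bounds in (2.1) redundant. So a $k$-witness for $C$ is a perfect matching $M$ and a point $x\in P(G)$ with
$$|M\cap C|=k,\qquad x(C)=1,\qquad x\ge M/k.\tag{3.1}$$

If $G$ has a nontrivial tight cut, replace $G$ by the two graphs obtained by shrinking one shore or the other, and repeat. The nonbipartite graphs left at the end are the *bricks* of $G$. They are unique up to parallel edges (Lovász [1987]), and we use the name Petersen graph in the same sense. A brick is *solid* if all its separating cuts are tight. Carvalho, Lucchesi and Murty [2004] showed that the solid bricks are those whose polytope needs no odd cut inequalities.

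We use three known facts. For the first see Schrijver [2003, Chapter 30], and for the second see Lucchesi, Carvalho, Kothari and Murty [2018].

**Property 1.** *A graph has a vector $y\ge0$ with $y(\delta(u))=1$ at every node $u$, unless some stable set has fewer neighbors than members.*

**Property 2.** *In a bipartite matching covered graph, every separating cut is tight.*

**Property 3** (Campos and Lucchesi [2000]). *If $C$ is a nontrivial separating cut of a brick other than the Petersen graph, then some perfect matching has exactly three edges in $C$.*

We also use two standard operations on a separating cut $\delta(Z)$.

*Lifting.* For each $f\in\delta(Z)$, fix a perfect matching $N_f$ with $N_f\cap\delta(Z)=\{f\}$. The lift of a vector $w$ on the edges of $G/Z$ keeps $w$, and agrees with $\sum_f w_fN_f$ on the edges inside $Z$. Lifting is linear and preserves coordinatewise order. It takes perfect matchings to perfect matchings, and hence $P(G/Z)$ into $P(G)$.

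*Gluing.* If points of $P(G/Z)$ and $P(G/(V\setminus Z))$ agree on $\delta(Z)$, then their common extension lies in $P(G)$. Indeed, in the two convex combinations, the matchings through any $f\in\delta(Z)$ have equal total weight and can be paired.

### Covering a matching with one node of degree three

A *$v$-matching* will mean a set of edges with exactly three edges at $v$ and exactly one at every other node. The next lemma is the main new step. The closest results we know find fixed subgraphs. Lucchesi et al. [2018] find a conformal subdivision of one of four cubic graphs in every nonsolid brick, but not on a prescribed cut. Kothari, Lee, Lucchesi and Nunes da Silva [2026] place any three edges at a node in a conformal subdivision of $K_4$ or of the theta graph.

**Lemma 4.** *Let $M$ be a $v$-matching of a matching covered graph $G$. Then there are a $v$-matching $M'$, with the same three edges at $v$, and a point $x\in P(G)$ such that $x\ge M'/3$.*

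**Proof.** We use induction on $|V|$. We first show that $G-v$ has a vector $y$ as in Property 1. If not, some stable set $U$ has fewer than $|U|$ neighbors in $G-v$, and so at most $|U|$ in $G$. Every perfect matching then matches $U$ onto its set of neighbors. Since $G$ is matching covered, it is bipartite with two classes of size $|U|$. Counting the edges of $M$ from the two classes gives both $|U|$ and $|U|+2$, a contradiction.

Extend $y$ by zero on $\delta(v)$, and put
$$p=(M+2y)/3.$$
This vector is nonnegative and satisfies the degree equations. If $p\in P(G)$, take $M'=M$ and $x=p$.

Otherwise, start at the average of all perfect matchings, which is positive on every edge, and move toward $p$. Let $q$ be the last point of this segment in $P(G)$. Since $q\ne p$, the vector $q$ is positive on every edge. Only an odd cut inequality can stop the motion, so some odd set $Z$ satisfies
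$$q(\delta(Z))=1,\qquad p(\delta(Z))<1.\tag{3.2}$$
Replacing $Z$ by its complement if necessary, assume $v\notin Z$.

By the first relation in (3.2), $q$ is a convex combination of perfect matchings that meet $\delta(Z)$ once. As $q>0$, the cut $\delta(Z)$ is separating. By the second relation, $\delta(Z)$ is nontrivial and $|M\cap\delta(Z)|<3$. This number is odd, so it is 1.

Hence $M$ induces a $v$-matching of the smaller matching covered graph $G/Z$. Apply the induction hypothesis there, and lift the resulting $v$-matching and point. The $v$-matching has exactly one edge at the shrunken node, so its lift is a $v$-matching of $G$ with the same edges at $v$. The inequality survives because lifting is linear and preserves order. ♦

**Lemma 5.** *If a perfect matching $M$ has exactly three edges in a separating cut $C$, then $C$ has a 3-witness.*

**Proof.** Shrink either shore of $C$ to a node $v$. Then $M$ becomes a $v$-matching, and Lemma 4 applies. This gives pairs $(M_1,x^1)$ and $(M_2,x^2)$, one for each shore.

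Both $M_1$ and $M_2$ meet $C$ in $M\cap C$, so their union is a perfect matching of $G$. Each $x^i$ has total 1 on $C$ and is at least 1/3 on the three edges of $M\cap C$. So $x^1$ and $x^2$ agree on $C$. Gluing them gives a point $x$ that satisfies (3.1) with $M_1\cup M_2$. ♦

### The Petersen graph and tight cuts

**Lemma 6.** *The Petersen graph has characteristic 5, and each of its essential cuts has a 5-witness.*

**Proof.** Parallel edges lie in the same cuts, so we may assume the graph is simple. It has six perfect matchings. Each edge lies in exactly two of them, and any two share exactly one edge. The cut between two disjoint pentagons is itself a perfect matching. The other five meet it once and cover all edges, so this cut is essential.

Let $C$ be any essential cut, and number the matchings $M_0,\dots,M_5$ so that $k=|M_0\cap C|>1$. For $i\ge 1$, the edge common to $M_0$ and $M_i$ lies in no other perfect matching. As $C$ is separating, $|M_i\cap C|=1$. Counting gives $2|C|=k+5$. An odd cut of a cubic graph has odd size, and $k\le5$, so $k=5$. The pair $M_0$ and $x=(M_1+\dots+M_5)/5$ satisfies (3.1). ♦

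**Lemma 7.** *Let $\delta(Y)$ be a nontrivial tight cut, and let $G_1$ and $G_2$ be the two graphs obtained by shrinking one of its shores. Let $C$ be a separating cut of $G$. Then there are separating cuts $C_i$ of $G_i$ such that every perfect matching $N$ of $G$ satisfies*
$$|N\cap C|-1=(|N\cap C_1|-1)+(|N\cap C_2|-1).\tag{3.3}$$
*If $C_1$ or $C_2$ has a $k$-witness, so does $C$. Moreover, $\lambda(G)=\min\{\lambda(G_1),\lambda(G_2)\}$.*

**Proof.** We uncross in the usual way. Write $C=\delta(X)$, and choose the shore $Y$ so that $|X\cap Y|$ is odd. Put $C_1=\delta(X\cap Y)$ and $C_2=\delta(X\cup Y)$. These are odd cuts of $G_1=G/(V\setminus Y)$ and $G_2=G/Y$, respectively. Let $R$ be the set of edges between $X\setminus Y$ and $Y\setminus X$. Since $\delta(Y)$ is tight,
$$|N\cap C|+1=|N\cap C_1|+|N\cap C_2|+2|N\cap R|.$$
A perfect matching that meets $C$ once therefore meets $C_1$ and $C_2$ once each, and avoids $R$. Such matchings cover all edges. So $R$ is empty, both $C_i$ are separating, and (3.3) holds.

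Suppose $C_1$ has a $k$-witness; the other case is symmetric. Lift it to $G$, choosing each $N_f$ to meet $C$ once. The lift of any perfect matching of $G_1$ then meets $C_2$ once. By (3.3) and linearity, the lifted pair is a $k$-witness for $C$.

Equation (3.3) also gives $\lambda(G)\ge\min_i\lambda(G_i)$. Conversely, let $D$ be a separating cut of $G_1$, say. Every perfect matching of $G_1$ extends to $G$. Every perfect matching of $G_2$ extends to one of $G$ that meets $D$ once, because its edge in $\delta(Y)$ lies in such a matching of $G_1$. So $D$ is separating in $G$ and takes the same values there. Hence $\lambda(G)\le\lambda(G_1)$, and likewise for $G_2$. ♦

**Theorem 1.** *In a matching covered graph, every separating cut $C$ that is not tight has a 3-witness or a 5-witness. It has a 3-witness whenever some perfect matching has exactly three edges in $C$.*

**Proof.** The second statement is Lemma 5. We prove the first by induction on $|V|$. Suppose $G$ has a nontrivial tight cut. By (3.3), one of the cuts $C_1,C_2$ is not tight, and its witness gives one for $C$. If $G$ has no nontrivial tight cut, it is a brick, by Property 2. Then Lemma 6 applies if $G$ is the Petersen graph, and Property 3 with Lemma 5 applies if it is not. ♦

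**Theorem 2.** *The perfect matching problem on a matching covered graph has ratio*

- *1, if all its bricks are solid;*
- *5/4, if it has a nonsolid brick and every nonsolid brick is the Petersen graph;*
- *3/2, if it has a nonsolid brick other than the Petersen graph.*

**Proof.** By Lemma 7 and Property 2, $\lambda(G)$ is the least characteristic of a brick of $G$, or $\infty$ if there is no brick. A brick has characteristic $\infty$ if it is solid, 5 if it is the Petersen graph, and 3 otherwise. Lemma 2 gives $\rho\le\lambda/(\lambda-1)$. When $\lambda$ is finite, Theorem 1 supplies a $\lambda$-witness, and Lemma 3 gives equality. ♦

The identity $I=g$ for assignments thus extends precisely to the graphs whose bricks are solid. In every other matching covered graph, some instance has an inverse optimum at least 25 percent above its gap.

## 4. THE INVERSE FACTOR PROBLEM

We now treat every problem of the form (1.1). In a *factor problem* we are given a graph with an integer $f(v)$ at each node. We must choose edges so that the degree of $v$ equals $f(v)$ at some specified nodes, and is congruent to $f(v)$ modulo 2 at the others.

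Any problem (1.1) can be put in this form with $2n$ edges, as follows.

1. Append the sum of all rows, reduced modulo 2, as a redundant congruence. Give coefficient 2 in it to any variable that occurs nowhere else. Every column now has absolute sum exactly 2, and we regard it as two *ends*, each with a row and a sign.
2. Create a node for every row and a node $u_j$ for every variable. For each end of column $j$, join $u_j$ to the row of that end. This edge represents $x_j$ if the sign is positive, and $1-x_j$ otherwise.
3. Require even degree at $u_j$ if its two ends have the same sign, and odd degree otherwise. Add to the right-hand side of each row its number of negative ends.

This replaces each variable by two copies, possibly complemented. A cost change on $x_j$ can be placed on one copy. Changes on the two copies can be pooled into a change on $x_j$ of no greater norm. So gaps, inverse optima and the ratio are preserved, and it suffices to study factor problems.

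Edmonds and Johnson [1970, 1973] showed that the polytope of a factor problem is defined by the prescribed degree equations, the bounds, and the *blossom inequalities*
$$h_{W,D}(x):=x(\delta(W)\setminus D)+\sum_{e\in D}(1-x_e)\ge1.\tag{4.1}$$
Here $W$ is any node set and $D\subseteq\delta(W)$ has $f(W)+|D|$ odd; see also Schrijver [2003, Chapters 33 and 36]. The left side is odd on $S$, so this is a parity description.

**Theorem 3.** *Every matching-type problem has ratio 1, 5/4, or 3/2. More precisely, the characteristic $\lambda$ of the description (4.1) is $\infty$, 5, or 3, and $\rho=\lambda/(\lambda-1)$.*

**Proof.** By Lemma 2 we may assume that $\lambda$ is finite. Fix an essential $h=h_{W,D}$ that takes the value $\lambda$ on $S$.

We build a graph $G'$ by a variant of the construction of Tutte [1954]. Each edge $e=uv$ gives two *ports*, one at $u$ and one at $v$, joined by an *outer edge* that we also call $e$. A node $v$ of degree $\Delta$ gives a set of *cores*, each joined to all $\Delta$ ports at $v$.

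- If the degree of $v$ is prescribed exactly, there are $\Delta-f(v)$ cores.
- If only its parity is prescribed, there are $\Delta+2$ or $\Delta+3$ cores, whichever is congruent to $\Delta-f(v)$. These cores are also joined to one another.

Restriction to the outer edges maps the perfect matchings of $G'$ onto $S$. It therefore maps their convex hull onto $P$.

Let $X$ consist of all cores and ports at nodes of $W$, except the ports of edges in $D$. Let $C=\delta(X)$. For $e\in\delta(W)\setminus D$, the cut contains the outer edge $e$. For $e\in D$, it contains the edges from the omitted port to the cores, and a perfect matching uses $1-x_e$ of these. It contains nothing else. So a perfect matching $N$ that restricts to $x\in S$ satisfies
$$|N\cap C|=h(x).\tag{4.2}$$
In particular, $|X|$ is odd.

Delete from $G'$ the edges that lie in no perfect matching. We claim that each remaining edge lies in a perfect matching that meets $C$ once. Since $h$ is essential, every value that a variable takes on $S$ is also taken at some solution with $h=1$. This proves the claim for outer edges.

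A remaining edge from a port of $e$ to a core shows that $x_e=0$ is possible. Take a solution with $x_e=0$ and $h=1$, extend it to $G'$, and permute the cores so that the given edge is used. For an edge between two cores, take any solution with $h=1$. Its extension matches at least two of the cores at that node to each other, and we can permute again. This proves the claim.

The components of the remaining graph are matching covered. One of them, $G''$, contains an odd number of nodes of $X$. Every perfect matching has an edge of $C$ in $G''$. By the claim, all remaining edges of $C$ lie in $G''$, and $C$ is separating there. By (4.2), it is not tight.

Theorem 1 gives a $k$-witness $(M,x)$ for $C$ with $k\in\{3,5\}$, where we may take $k=3$ if $\lambda=3$. Extend both $M$ and $x$ by one fixed perfect matching of the other components. The vector $(kx-M)/(k-1)$ is nonnegative and satisfies the degree equations of $G'$, so its entries lie in $[0,1]$. Restricting to the outer edges and using (4.2), we obtain a $k$-witness for $h$.

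As $h$ takes the value $k$ on $S$, we have $\lambda\le k$. By the choice of $k$, this forces $\lambda=k$. Lemmas 2 and 3 now give $\rho=\lambda/(\lambda-1)$. ♦

All three values occur, by Theorem 2.

## 5. APPROXIMATING AN OPTIMAL COST VECTOR

For assignments, Ahuja and Orlin [1998] subtract the optimal reduced costs from the arcs of $x^0$. We extend this rule to factor problems, and hence to (1.1).

Let $x^*$ solve the forward problem. An optimal dual solution, such as the blossom algorithm supplies, consists of multipliers $a_\ell\ge0$ for the literals $\ell$ and $z_h\ge0$ for the blossom inequalities, with
$$cx=cx^*+\sum_\ell a_\ell\,\ell(x)+\sum_h z_h\,(h(x)-1)\qquad\text{for all }x\in S.\tag{5.1}$$
Call a literal *true* if it equals 1 at $x^0$. Let $h^+$ be the sum of the true literals of $h$, and define
$$\varphi=\sum_{\ell\text{ true}}a_\ell\,\ell+\sum_{h:\,h(x^0)\ge3}z_h\,h^+ .\tag{5.2}$$
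Let $d$ be $c$ minus the linear part of $\varphi$.

**Lemma 8.** *The vector $d$ is inverse feasible, and $|d-c|\le\frac32\,g(c,x^0)$.*

**Proof.** Subtract (5.2) from (5.1). Up to a constant, $dx$ is a nonnegative combination of literals that are not true and of terms $h(x)-1$ with $h(x^0)=1$. Each of these is nonnegative on $S$ and vanishes at $x^0$. So $x^0$ is optimal for $d$.

Put $a=\sum_{\ell\text{ true}}a_\ell$. With sums over the $h$ satisfying $h(x^0)\ge3$,
$$|d-c|\le a+\sum z_h\,h(x^0),\qquad g(c,x^0)=a+\sum z_h\,(h(x^0)-1).$$
The bound follows because $t\le\frac32(t-1)$ for $t\ge3$. ♦

### A $(1+\varepsilon)$-approximation

Lemma 8 repairs any cost vector at a price of at most 3/2 times its gap. We therefore minimize the amount already spent plus this price, using multiplicative weights. Bärmann, Martin, Pokutta and Schneider [2018] used that method for a different, online inverse problem. Here the bound $\rho\le3/2$ keeps the number of iterations logarithmic.

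Assume $g=g(c,x^0)>0$, and put $B=3g/2$. For a probability vector $p=(p_0,\dots,p_n)$, define $c^p$ by adding $Bp_j$ to $c_j$ where $x^0_j=0$, and subtracting it where $x^0_j=1$. Let
$$F(p)=B\sum_{j\ge1}p_j+\tfrac32\,g(c^p,x^0).\tag{5.3}$$
Applying Lemma 8 to $c^p$ gives an inverse feasible vector within distance $F(p)$ of $c$.

An optimal cost vector never lowers a cost with $x^0_j=0$ or raises one with $x^0_j=1$, since undoing such a change preserves inverse feasibility. Its distance from $c$ is at most $B$. So it equals $c^{p^*}$ for some $p^*$, and $F(p^*)=I(c,x^0)$.

For $x\in S$, put $m^x_0=0$. For $j\ge1$, put $m^x_j=1$ if $x_j=x^0_j$, and $m^x_j=-1/2$ otherwise. Then
$$F(p)=\max_{x\in S}\left\{\tfrac32\,c(x^0-x)+B\,m^xp\right\},\tag{5.4}$$
and any optimal solution for the costs $c^p$ attains the maximum.

Let $0<\varepsilon\le1$, $\eta=\varepsilon/3$ and $T=\lceil9\varepsilon^{-2}\ln(n+1)\rceil$. Start with the uniform vector $p^1$. In iteration $t$, solve the forward problem with costs $c^{p^t}$, and let $m^t$ be the vector $m^x$ of its solution. Then take $p^{t+1}_j$ proportional to $p^t_j(1-\eta m^t_j)$.

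All entries of $m^t$ lie in $[-1,1]$. Theorem 2.1 of Arora, Hazan and Kale [2012] therefore gives
$$\sum_{t=1}^T m^t(p^t-p^*)\le\eta T+\frac{\ln(n+1)}{\eta}\le\frac{2\varepsilon T}{3}.$$
By (5.4), $F(p^t)-F(p^*)\le B\,m^t(p^t-p^*)$. So the best iterate satisfies
$$F(p^t)\le I+\tfrac23\varepsilon B=I+\varepsilon g\le(1+\varepsilon)I.$$
We apply Lemma 8 to that iterate and obtain the following result.

**Theorem 4.** *For a matching-type problem and $0<\varepsilon\le 1$, an inverse feasible vector $d$ with $|d-c|\le(1+\varepsilon)I(c,x^0)$ can be found by solving $O(\varepsilon^{-2}\log(n+1))$ forward problems on the same feasible set, one of them together with its dual.*

For perfect matchings in a graph with $\nu$ nodes and $m$ edges, the algorithm of Gabow [1990] solves the forward problem and its dual in $O(\nu(m+\nu\log\nu))$ arithmetic operations. The 3/2-approximation has the same bound. The $(1+\varepsilon)$-approximation takes $O(\varepsilon^{-2}\nu(m+\nu\log\nu)\log\nu)$ operations, independently of the size of the costs.

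## 6. PROBLEMS WITH THREE ENTRIES PER COLUMN

The restriction on the columns in (1.1) cannot be relaxed from 2 to 3. For $k\ge4$, let $S$ consist of the stars $s^0,\dots,s^k$ of the complete graph on the nodes $0,\dots,k$. These vectors are linearly independent. A point $y=\sum_i\mu_is^i$ of their affine hull has $y_{ij}=\mu_i+\mu_j$ and $\sum_i\mu_i=1$.

Suppose such a point is a 0-1 vector. From $2\mu_i=y_{ij}+y_{il}-y_{jl}$, either all $\mu_i$ lie in $\{0,1\}$ or all lie in $\{-\frac12,\frac12\}$. In the second case at most one is negative, so their sum exceeds 1, which is impossible. Thus $S$ is the set of 0-1 solutions of a system of integer equations. Replace each variable by a chain of copies, tied by equations, with each copy used once, with coefficient $\pm1$, in the original system. This makes every absolute column sum at most 3 and does not change the ratio.

By symmetry, take $x^0=s^0$. A point of $Q(x^0)$ has $\mu_i\ge0$ and $\mu_0+\mu_i\ge0$ for $i\ge1$. Summing the latter inequalities gives $\mu_0\ge-1/(k-1)$. Hence $(x^0+(k-1)y)/k\in P$, and $\rho\le k/(k-1)$ as in Lemma 2.

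For the reverse inequality, choose $c$ with $cs^0=1$ and $cs^i=0$ for $i\ge1$, so that the gap is 1. The point with $\mu_0=-1/(k-1)$ and all other $\mu_i=1/(k-1)$ lies in $Q(x^0)$. Lemma 1 gives $I\ge k/(k-1)$.

Every ratio $k/(k-1)$ with $k\ge4$ therefore occurs with three entries per column. The case $k=5$ is the perfect matching problem of the Petersen graph. By Theorem 3, no other member of this family can be written as a matching-type problem.
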